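# Integer Bound Propagation Is NP-Hard for Every Fixed Tolerance Below One Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint solvers narrow integer intervals by propagating linear constraints until no bound moves. Bordeaux, Katsirelos, Narodytska and Vardi proved that it is NP-complete to decide whether this process ends with non-empty intervals. Solvers commonly ignore small improvements, however. This raises the question whether some polynomial-time algorithm can preserve the exact fixpoint while pruning at least as much as propagation that ignores violations of at most $\tau$ units. We show that, unless P = NP, no such algorithm exists for any fixed $\tau<1$, or even for $\tau=1-n^{-\gamma}$, where $n$ is the number of variables and $\gamma>0$ is an absolute constant. This holds for monotone two-variable constraints with coefficients written in binary. Conversely, we give a polynomial-time algorithm for $\tau=1-1/(4n)$ and arbitrary linear constraints. If Learning With Errors is hard for polynomial moduli and inverse-polynomial noise rates, then the exponent of $n$ in this tolerance is optimal.

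## 1. Introduction and Overview of the Main Results

Bound propagation keeps an interval for each variable and uses the constraints, one at a time, to shrink these intervals. Each step is cheap, but the number of steps can be exponential in the length of the input. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) showed that the difficulty lies in the problem itself: deciding whether the fixpoint is non-empty is NP-complete, already for monotone inequalities in two variables. Their theorem concerns exact propagation, in which a bound is rounded to the next integer however slightly it is violated. We show that the problem stays hard when violations of almost a whole unit are forgiven, and we study how close to one unit the hardness extends.

### 1.1 Slow Convergence and Tolerances

Consider the system

$$3x_1-3x_2\ge 1,\qquad 3x_2-3x_1\ge -1,\qquad x_1,x_2\in[0,10^9].$$

Its upper bounds must satisfy $x_2^+\le x_1^+-1/3$ and $x_1^+\le x_2^++1/3$. Initially the first condition is violated by a third of a unit. Rounding lowers $x_2^+$ by a whole unit, which forces $x_1^+$ down, and the two chase each other until the intervals are empty. A solver that tolerates violations of $1/3$ stops at once.

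Write $\mathsf{gfp}_\tau$ for the result of propagation when violations of at most $\tau$ are tolerated, so that $\mathsf{gfp}_0$ is the usual fixpoint. A *$\tau$-approximation* is any product of intervals $A$, possibly empty, such that

$$\mathsf{gfp}_0\subseteq A\subseteq \mathsf{gfp}_\tau .$$

The task becomes easier as $\tau$ grows. At $\tau=1$ it suffices to compute the fixpoint over the reals and round it outwards. Values of $\tau$ between 0 and 1 therefore measure how much of the pruning due to integrality an algorithm must deliver.

### 1.2 Prior Complexity Results

The two ends of this range are understood. Hardness at $\tau=0$ is the theorem of Bordeaux et al. (2011), which builds on the work of Lagarias (1985) on simultaneous Diophantine approximation. The fixpoint over the reals can be found by Linear Programming (Belotti, Cafieri, Lee, & Liberti, 2010; Bordeaux et al., 2011). Some restrictions on the coefficients also give tractability: unit coefficients (Bordeaux et al., 2011), and monotone two-variable constraints whose coefficients are powers of a fixed integer (de Vlas, 2024).

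Tolerances have a long history in propagation. Lhomme (1993) introduced bound consistency up to an absolute precision, which is the kind of tolerance used here. Sofranac, Gleixner, and Pokutta (2021) measured the pruning lost through the stopping rules of practical solvers. We know of no earlier classification of the problem for $0<\tau<1$.

The closest inapproximability results concern Diophantine approximation, where the error and the denominator are hard to approximate (see Eisenbrand & Rothvoß, 2009, and the references there). We need a gap of another kind. A single half-integral solution makes $\mathsf{gfp}_{1/2}$ non-empty, so our negative instances must exclude all fractional solutions of small denominator.

To obtain such instances we borrow a device from recent polynomial-factor hardness proofs for lattice problems: tables whose power sums are constrained to be Reed–Solomon codewords. To our knowledge it originates in a reduction for the closest vector problem announced by OpenAI in 2026. See Hair and Sahai (2026) for such tables, and Gao (2026) for an account of Song's related reduction.

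### 1.3 Our Main Results

For $n$ variables, the complexity of computing a $\tau$-approximation is as follows.

| Tolerance | Complexity | Reference |
|---|---|---|
| $\tau=0$ | NP-hard | Bordeaux et al. (2011) |
| any fixed $\tau<1$; also $\tau=1-n^{-\gamma}$ for some constant $\gamma>0$ | NP-hard | Proposition 1 |
| $\tau=1-n^{-1+\varepsilon}$, any fixed $\varepsilon\in(0,1)$ | at least as hard as Learning With Errors with suitable polynomial parameters | Proposition 3 |
| $\tau=1-1/(4n)$ | polynomial | Proposition 2 |

The hardness results hold for monotone two-variable constraints with binary-encoded coefficients, even when the constraint graph is a star. The algorithm handles all linear constraints.

Proposition 1 is our main result, and it gives a gap on both sides. It is NP-hard to distinguish instances in which exact propagation removes at most a $2^{-n}$ fraction of each interval from instances in which even tolerant propagation removes everything. The reduction is deterministic and does not use the PCP theorem.

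### 1.4 Outline

**Section 2** defines propagation with a tolerance. **Section 3** proves NP-hardness. **Section 4** presents the algorithm and the evidence that its tolerance is close to optimal. **Section 5** concludes.

## 2. Formal Background

### 2.1 Bound Consistency with a Tolerance

An instance has integer variables $x_1,\dots,x_n$, initial intervals $[l_i,u_i]$, and constraints $\sum_i a_ix_i\ge b$, each with at least one non-zero coefficient. All data are integers written in binary, and "polynomial" refers to the length of this encoding. A *box* is a product of non-empty intervals $[x_i^-,x_i^+]\subseteq[l_i,u_i]$ with integer ends.

**Definition 1 ($\tau$-consistency)** *A box is $\tau$-consistent if, for every constraint $\sum_j a_jx_j\ge b$ and every $i$ with $a_i\neq0$,*

$$\min(a_ix_i^-,a_ix_i^+)+\sum_{j\ne i}\max(a_jx_j^-,a_jx_j^+)\ \ge\ b-\tau|a_i|. \tag{1}$$

This says that no constraint, before rounding, moves a bound by more than $\tau$. The case $\tau=0$ is bound(R) consistency. Multiplying a constraint by a positive number does not affect (1), so we may write constraints with rational coefficients.

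**Definition 2 (Star instance)** *A constraint is* monotone two-variable *if it has exactly two non-zero coefficients and their signs are opposite. In a* star instance *all constraints are of this form and share one variable.*

### 2.2 Fixpoints as Solutions of Inequalities

Describe a box by the vector $y\in\mathbb Z^{2n}$ with $y_i=x_i^+$ and $y_{n+i}=-x_i^-$. Inclusion of boxes becomes the coordinatewise order, and the vectors that describe boxes are those with

$$y_i\le u_i,\qquad y_{n+i}\le -l_i,\qquad y_i+y_{n+i}\ge0. \tag{2}$$

After division by $|a_i|$, each condition (1) takes the form

$$y_h\le f(y)+\tau, \tag{3}$$

where $f$ is affine and non-decreasing in every coordinate.

The solutions of (2) and (3) are therefore closed under coordinatewise maximum. If there is a $\tau$-consistent box, there is a greatest one, which we call $\mathsf{gfp}_\tau$. Otherwise we put $\mathsf{gfp}_\tau=\emptyset$. This is the greatest common fixpoint of the propagators $y_h:=\min(y_h,\lfloor f(y)+\tau\rfloor)$. It grows with $\tau$ and contains every integer solution of the instance.

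Let $P\subseteq\mathbb R^{2n}$ be the polytope defined by (2) and by (3) with $\tau=0$. Its integer points are the 0-consistent boxes.

**Observation 1** *If $y\in P$ and $\lceil y_h\rceil-y_h\le\tau$ for all $h$, then $\lceil y\rceil$ describes a $\tau$-consistent box.*

Indeed, rounding up preserves (2), and $\lceil y_h\rceil\le y_h+\tau\le f(y)+\tau\le f(\lceil y\rceil)+\tau$.

### 2.3 The Gap Problem

We state our lower bounds for the following promise problem, where $\tau$ may depend on $n$.

**Decision Problem 1 (Gap Propagation with Tolerance $\tau$)**

*INPUT: an instance with $n$ variables that falls into one of two cases.*

- *YES: $\mathsf{gfp}_0\neq\emptyset$, and its $i$th interval has length at least $(1-2^{-n})(u_i-l_i)$ for every $i$.*
- *NO: $\mathsf{gfp}_\tau=\emptyset$.*

*QUESTION: Which case holds?*

Any $\tau$-approximation answers the question, since it is non-empty in the first case and empty in the second.

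## 3. Hardness of Approximate Propagation

We reduce from the following problem.

**Theorem 1** *(Schaefer, 1978) One-in-Three Satisfiability is NP-complete. Its input $\varphi$ is a list of clauses $S\subseteq\{1,\dots,k\}$, each of size at most three. The question is whether some $\xi\in\{0,1\}^k$ satisfies $\sum_{i\in S}\xi_i=1$ for every clause.*

Section 3.1 shows that a tolerant propagator can still exclude a short arc modulo 1. Section 3.2 combines many such arcs to force a number close to a fraction of small denominator. Section 3.3 encodes $\varphi$ by equations for which such fractions are as good as integers. Section 3.4 assembles the reduction.

### 3.1 Star Instances and Tests Modulo One

Fix an integer $K\ge2$ and a rational $\sigma\in(0,1/K)$.

**Definition 3 (Test)** *A* test *is a function $\theta(s)=\alpha s+\beta$ with rational coefficients and slope $\alpha>0$. A real number $s$* passes *the test if $\theta(s)\in\mathbb Z+[-1/K,0]$. It is* caught *by the test if $\theta(s)\in\mathbb Z+(\sigma,1/K)$.*

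A number may neither pass nor be caught. The next lemma uses the usual star-shaped encoding of simultaneous approximation.

**Lemma 1** *Let $\theta_j(s)=\alpha_js+\beta_j$, for $1\le j<n$, be tests. Let $M$ be a common denominator of their slopes, and let $F\ge\max_j\alpha_j/\sigma$ be an integer. One can build in polynomial time a star instance with $n$ variables such that:*

- *(a) if some integer passes all the tests, the instance is in the YES case;*
- *(b) if every $s\in\frac1F\mathbb Z$ is caught by some test, then $\mathsf{gfp}_\tau=\emptyset$ for all $\tau\le1-2/K$.*

**Proof.** We may assume $0\le\beta_j<1$. Put $R=2^{n+1}$. The variables are $x\in[0,RFM]$ and $v_j\in[0,(R+1)\alpha_jM]$, and the constraints are

$$\theta_j(x/F)\ \le\ v_j\ \le\ \theta_j(x/F)+1/K. \tag{4}$$

(a) Passing is invariant under $s\mapsto s+M$, so some integer $s\in[0,M)$ passes all the tests. For $r=0,\dots,R-1$, the values

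$$x=F(s+rM),\qquad v_j=\lceil\theta_j(s)\rceil+r\alpha_jM$$

satisfy (4). They lie in the initial intervals because $0\le\lceil\theta_j(s)\rceil\le\alpha_jM+1\le2\alpha_jM$. All these solutions belong to $\mathsf{gfp}_0$. They span a fraction at least $(R-1)/(R+1)\ge1-2^{-n}$ of every interval.

(b) Suppose there is a $\tau$-consistent box, and let $s=x^+/F$. The two inequalities of (4) give

$$x^+\le F(v_j^+-\beta_j)/\alpha_j+\tau,\qquad v_j^+\le\theta_j(s)+1/K+\tau .$$

The first implies $\theta_j(s)\le v_j^++\alpha_j\tau/F\le v_j^++\sigma$. The second implies $\theta_j(s)\ge v_j^+-1+1/K$. Since $v_j^+$ is an integer, no test catches $s$, a contradiction. $\square$

### 3.2 Forcing a Small Denominator

For a test $\theta$ and a rational $\delta\in(0,1)$, define the set of tests

$$\mathrm{Lock}(\theta,\delta)=\{\,j2^h\theta\ :\ 1\le j\le8K^2,\ \ 0\le h\le\lceil\log_2(1/\delta)\rceil\,\},$$

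where $j$ and $h$ are integers. Its size is $O(K^2\log(2/\delta))$, so we can afford an exponentially small $\delta$.

**Lemma 2** *Assume $\sigma<1/(2K)$, and let $s$ be real.*

- *(a) If $\theta(s)\in\mathbb Z+[-\delta/(16K^3),0]$, then $s$ passes every test of $\mathrm{Lock}(\theta,\delta)$.*
- *(b) If no test of $\mathrm{Lock}(\theta,\delta)$ catches $s$, then $\theta(s)\in\frac1q\mathbb Z+[-\delta,\sigma]$ for some integer $1\le q\le2K$.*

**Proof.** Part (a) holds because every multiplier $j2^h$ is at most $16K^2/\delta$.

For (b), Dirichlet's approximation theorem gives integers $m$ and $1\le q\le2K$ such that $\rho=q\theta(s)-m$ satisfies $|\rho|<1/(2K)$. The test $q\theta$ does not catch $s$, so $\rho\le\sigma$.

Suppose $\rho<-\delta$. Let $h\ge0$ be least such that $\rho'=2^h|\rho|\ge1/(4K)$. Then $h\le\lceil\log_2(1/\delta)\rceil$ and $\rho'<1/(2K)$. The numbers $-r\rho'$, for $r=0,\dots,4K$, descend from 0 to at most $-1$ in steps shorter than $1/(2K)$. The interval $(-1+\sigma,-1+1/K)$ is longer than $1/(2K)$, so it contains one of them, with $r\ge1$. The test $rq2^h\theta$ then catches $s$, and it belongs to the lock since $rq\le8K^2$. This is a contradiction.

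Hence $-\delta\le\rho\le\sigma$, and division by $q$ proves the claim. $\square$

### 3.3 Equations without Solutions of Small Denominator

Say that an integer system $Az=b$, together with a bound $B$, *encodes* $\varphi$ if two conditions hold:

- the entries of $A$ and $b$ have absolute value at most $B$;
- if $\varphi$ is satisfiable, the system has a solution with all coordinates in $\{0,\dots,B\}$.

We first exclude solutions with a small common denominator, using the tables mentioned in Section 1.2. The use of Newton's identities to pass from power sums to multisets is familiar from Reed–Solomon lattices (Bennett & Peikert, 2023).

**Lemma 3** *Given $\varphi$ and an integer $Q\ge2$, one can compute, in time polynomial in $|\varphi|$ and $Q$, a system that encodes $\varphi$ and has the following property. If it has a non-negative solution with a common denominator $q\le Q$, then $\varphi$ is satisfiable.*

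**Proof.** Choose a prime $p$ with $k^2Q^2<p\le2k^2Q^2$, and regard $1,\dots,k$ as elements of $\mathbb F_p$. Write $[w]\in\{0,\dots,p-1\}$ for the representative of $w\in\mathbb F_p$, and put $0^0=1$. The indices range over

$$1\le i\le k,\qquad \omega\in\{0,1\},\qquad a,w\in\mathbb F_p,\qquad 0\le j\le Q,\qquad 0\le e\le jk .$$

The unknowns are $t_{a,w}$, $t^{i,\omega}_{a,w}$, $g^{i,\omega}_{j,e}$ and $\kappa^{i,\omega}_{j,a}$. The equations, over the rationals, are

$$\sum_w t_{a,w}=1,\qquad t^{i,0}_{a,w}+t^{i,1}_{a,w}=t_{a,w}, \tag{5}$$

$$\sum_{i\in S}t^{i,1}_{a,w}=t_{a,w}\quad\text{for every clause }S, \tag{6}$$

$$t^{i,\omega}_{i,w}=0\quad\text{whenever }w\ne\omega, \tag{7}$$

$$\sum_w[w^j]\,t^{i,\omega}_{a,w}+p\,\kappa^{i,\omega}_{j,a}=\sum_{e=0}^{jk}[a^e]\,g^{i,\omega}_{j,e}. \tag{8}$$

*From an assignment to a solution.* Let $\xi$ satisfy $\varphi$. Take a polynomial $\psi$ over $\mathbb F_p$ of degree less than $k$ with $\psi(i)=\xi_i$ for all $i$. Set $t_{a,w}=1$ if $w=\psi(a)$, and $t_{a,w}=0$ otherwise. For $\omega=\xi_i$, set $t^{i,\omega}_{a,w}=t_{a,w}$ and let the $g^{i,\omega}_{j,e}$ be the representatives of the coefficients of $\psi^j$. For $\omega\ne\xi_i$, set these unknowns to zero.

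Equations (5)–(7) hold. The two sums in (8) are congruent modulo $p$, the left one lies in $[0,p-1]$, and the right one is non-negative. So (8) holds with an integer $0\le\kappa^{i,\omega}_{j,a}\le(Qk+1)p$. We can take $B=(Qk+1)p$.

*From a fractional solution to an assignment.* Take a non-negative solution with common denominator $q\le Q$. Let $U^{i,\omega}_a$ be the multiset that contains each $w\in\mathbb F_p$ with multiplicity $q\,t^{i,\omega}_{a,w}$. By (5) it has at most $q$ elements.

Multiply (8) by $q$ and reduce modulo $p$. This shows that the $j$th power sum of $U^{i,\omega}_a$, as a function of $a$, is given by a polynomial of degree at most $jk$. Taking $j=0$ and using $q<p$, we see that the size $m_{i,\omega}$ of the multiset does not depend on $a$. The numbers $1,\dots,Q$ are invertible modulo $p$. By Newton's identities and induction on $j$, the $j$th elementary symmetric function of the multiset is therefore also given by a polynomial in $a$ of degree at most $jk$.

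Now consider the product, taken with multiplicities,

$$\prod_{w\in U^{i,0}_a}\ \prod_{w'\in U^{i,1}_a}(w-w').$$

It is symmetric in each multiset and homogeneous of degree $m_{i,0}m_{i,1}\le Q^2$. Hence it is an integer polynomial in the elementary symmetric functions of the two multisets, in which every monomial has weight $m_{i,0}m_{i,1}$ when the $j$th function has weight $j$. The product thus equals $R_i(a)$ for a polynomial $R_i$ of degree at most $kQ^2$.

By (7), $U^{i,0}_i$ contains only zeros and $U^{i,1}_i$ contains only ones. So $R_i(i)=\pm1$, including when the product is empty, and $R_i$ is not the zero polynomial. Together the polynomials $R_1,\dots,R_k$ have at most $k^2Q^2<p$ roots. Choose $a$ that is not among them. Then $U^{i,0}_a$ and $U^{i,1}_a$ are disjoint for every $i$.

Finally choose $w$ with $t_{a,w}>0$. By disjointness and (5), each ratio $\xi_i=t^{i,1}_{a,w}/t_{a,w}$ is 0 or 1. By (6), $\xi$ satisfies $\varphi$. $\square$

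Lemma 2 bounds one denominator at a time, and many small denominators can have a huge least common multiple. We close this gap with redundant unknowns. Their coefficients come from the powering construction of Alon, Goldreich, Håstad, and Peralta (1992), carried out for all small primes at once.

**Lemma 4** *Given $\varphi$ and an integer $E\ge2$, one can compute, in time polynomial in $|\varphi|$ and $E$, a system that encodes $\varphi$ and has the following property. If it has a non-negative rational solution in which each coordinate has denominator at most $E$, then $\varphi$ is satisfiable.*

**Proof.** Start from the system of Lemma 3 with $Q=E^4$, and call its unknowns $z_1,\dots,z_N$.

For each prime $\ell\le E$, let $e_\ell$ be least with $\ell^{e_\ell}\ge2N$. The field with $\ell^{e_\ell}<2N\ell$ elements can be constructed by exhaustive search. Fix a basis of this field over $\mathbb F_\ell$, and fix distinct elements $\zeta_{\ell,1},\dots,\zeta_{\ell,2N}$ in it.

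For each pair $(r,I)$ with $1\le r\le2N$ and $I\subseteq\{1,\dots,e_2\}$ we define a vector $c\in\mathbb Z^N$. Modulo $\ell$, its entry $c_i$ is the sum of those coordinates of $\zeta_{\ell,r}^{\,i-1}$ whose positions lie in $I\cap\{1,\dots,e_\ell\}$. The Chinese Remainder Theorem provides $0\le c_i<E!$ meeting these conditions for all $\ell$. There are at most $8N^2$ pairs. For each of them, add a new unknown and an equation setting it equal to $c\cdot z$. The enlarged system encodes $\varphi$ with a bound $B$ of polynomial bit length.

We claim that for every non-zero $v\in\mathbb F_\ell^N$, at least a quarter of the pairs satisfy $c\cdot v\not\equiv0\pmod\ell$. The polynomial $\sum_iv_iT^{i-1}$ has fewer than $N$ roots, so its value at $\zeta_{\ell,r}$ is non-zero for at least half of the $r$. For such an $r$, pick a non-zero coordinate of this value. Its position is at most $e_\ell\le e_2$. Adding that position to $I$, or removing it, changes $c\cdot v$ modulo $\ell$. So at least half of the sets $I$ give a non-zero result, and the claim follows.

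Consider a non-negative solution of the enlarged system with all denominators at most $E$. Let $q=\prod\ell^{\nu_\ell}$ be the least common denominator of $z_1,\dots,z_N$. Every prime $\ell$ dividing $q$ is at most $E$, and by minimality of $q$ the integer vector $qz$ is non-zero modulo $\ell$. By the claim, $\ell^{\nu_\ell}$ divides the denominator of $c\cdot z$ for at least a quarter of the pairs.

Averaged over the pairs, the logarithm of this denominator is therefore at least $\frac14\log q$. It is also at most $\log E$. Hence $q\le E^4$, and Lemma 3 applies. $\square$

### 3.4 NP-hardness

**Proposition 1** *There is a constant $\gamma>0$ such that Decision Problem 1 with $\tau=1-n^{-\gamma}$ is NP-hard under deterministic many-one reductions, even for star instances. The same holds for every fixed $\tau\in[0,1)$.*

**Proof.** Given $\varphi$ and $K\ge2$, let $Az=b$ be the system of Lemma 4 for $E=4K^2$. Let $N$ now denote its number of unknowns, and $B$ its bound. Put

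$$L=(2K)!,\qquad G=\max(B,\ N\cdot N!,\ L,\ 32K^3).$$

Let $D$ be the least integer with $D\ge G^8$ and $D\equiv1\pmod{N!}$, and set $p_i=D+i\cdot N!$ for $1\le i\le N$.

The $p_i$ are pairwise coprime. A prime dividing two of them divides $(i-j)N!$ and hence $N!$, whereas $p_i\equiv1\pmod{N!}$. They are also close to $D$:

$$D\le p_i\le2D,\qquad 0\le\frac1D-\frac1{p_i}\le\frac G{D^2}. \tag{9}$$

Set $\sigma=D^{-2}$. Our tests are those of the following locks:

1. $\mathrm{Lock}(s\mapsto s,\ D^{-2})$;
2. $\mathrm{Lock}(s\mapsto s/p_i,\ G^2/D)$ for each $i$;
3. $\mathrm{Lock}(\theta,\ G^5/D^2)$ for each equation $\sum_ia_iz_i=b_0$ of the system, where
$$\theta(s)=\Big(1+\sum_i\frac{a_i}{p_i}\Big)s+\frac{b_0}D-\frac{G^4}{D^2}.$$

The slope of $\theta$ lies in $(0,2)$, since $|\sum_ia_i/p_i|\le G^2/D$. We apply Lemma 1 to these tests, with $M=\prod_ip_i$ and the least admissible $F$.

*If $\varphi$ is satisfiable, some integer passes all the tests.* Take a solution $z\in\{0,\dots,B\}^N$ and an integer $s$ with $s\equiv-z_i\pmod{p_i}$ for all $i$. Modulo 1, the three kinds of locked functions take the values

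$$0,\qquad -\frac{z_i}{p_i},\qquad \sum_ia_iz_i\Big(\frac1D-\frac1{p_i}\Big)-\frac{G^4}{D^2}.$$

The second lies in $[-G/D,0]$. By (9), the third lies in $[-2G^4/D^2,0]$. Since $G\ge32K^3$, Lemma 2(a) applies to every lock.

*If some real $s$ is caught by no test, then $\varphi$ is satisfiable.* Apply Lemma 2(b) to the locks of the first two kinds. It gives rationals $s_0,s_1,\dots,s_N$, each with denominator at most $2K$, such that

$$s=s_0+\rho_0,\quad |\rho_0|\le D^{-2},\qquad\qquad \frac s{p_i}=s_i+\rho_i,\quad -\frac{G^2}D\le\rho_i\le D^{-2}.$$

Define

$$z_i=p_is_i-s_0=\rho_0-p_i\rho_i .$$

The first expression shows that $z_i$ has denominator at most $4K^2$ and lies in $\frac1L\mathbb Z$. The second shows that $-3/D\le z_i\le G^3$. As $3/D<1/(4K^2)$, we conclude that $z_i\ge0$.

Fix an equation of the system, let $\theta$ be its function, and let $\alpha$ be the slope of $\theta$. Its residual $\Delta=b_0-\sum_ia_iz_i$ lies in $\frac1L\mathbb Z$ and satisfies $|\Delta|\le2G^5$. Substituting $s=s_0+\rho_0$ and $s_0/p_i=s_i-z_i/p_i$ gives

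$$\theta(s)=\Big(s_0+\sum_ia_is_i\Big)+\frac\Delta D+\Big(\alpha\rho_0+\sum_ia_iz_i\Big(\frac1D-\frac1{p_i}\Big)-\frac{G^4}{D^2}\Big).$$

The first bracket lies in $\frac1L\mathbb Z$. By (9), the last has absolute value at most $(2+G^6+G^4)/D^2$. By Lemma 2(b), $\theta(s)$ is within $G^5/D^2$ of $\frac1L\mathbb Z$. Hence $\Delta/D$ is within $2G^6/D^2$ of a multiple of $1/L$.

That multiple has absolute value at most $2G^5/D+2G^6/D^2<1/L$, so it is zero. Thus $|\Delta|\le2G^6/D<1/L$, which forces $\Delta=0$. So $z$ solves the system, and $\varphi$ is satisfiable by Lemma 4.

*Parameters.* By Lemma 1, a satisfiable $\varphi$ gives a YES instance, and an unsatisfiable one gives $\mathsf{gfp}_\tau=\emptyset$ for all $\tau\le1-2/K$. The size of the system and $\log D$ are polynomial in $|\varphi|$ and $K$. So the construction takes time polynomial in $|\varphi|$ and $K$, and $n\le(|\varphi|K)^C$ for an absolute constant $C$.

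For a fixed $\tau<1$, take $K=\lceil2/(1-\tau)\rceil$. For the first claim, assume $|\varphi|\ge2$ and take $K=2|\varphi|$ and $\gamma=1/(3C)$. Then $n\le|\varphi|^{3C}$, so $n^\gamma\le K/2$ and $1-n^{-\gamma}\le1-2/K$. $\square$

The YES instances built here have integer solutions. The lower bound therefore also applies to algorithms that may prune inside $\mathsf{gfp}_0$, provided they keep all solutions.

### 3.5 A Comment on Finer Grids

Another way to weaken rounding is to keep fractional digits, so that bounds are rounded to multiples of $1/q$. A non-empty fixpoint of these propagators is a point of $P\cap\frac1q\mathbb Z^{2n}$. By Observation 1 it yields a $(1-1/q)$-consistent box. Proposition 1 thus has the following consequence.

**Observation 2** *It is NP-hard to distinguish star instances with a non-empty integer fixpoint from those whose fixpoint is empty on every grid $\frac1q\mathbb Z$ with $q\le n^\gamma$.*

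Some bound on $q$ is needed here, unless P = NP, since fixpoints with arbitrary denominators can be found by Linear Programming.

## 4. Tractable Tolerances

### 4.1 An Algorithm for Tolerance $1-1/(4n)$

Put $\eta=1/(4n)$, and call the intervals $(m,m+\eta)$ with $m\in\mathbb Z$ *windows*. By Observation 1, it suffices to find a point of $P$ that dominates all integer points of $P$ and has no coordinate in a window. The next lemma does this on a suitable segment. It is an algorithmic form of the union bound familiar from the lonely runner problem.

**Lemma 5** *Let $a,b\in\mathbb Q^{2n}$. Suppose that, for each $h$, either $a_h=b_h\in\mathbb Z$ or $b_h-a_h\ge1$. Then one can find in polynomial time a point of the segment $[a,b]$ with no coordinate in a window.*

**Proof.** Let $W_h$ be the set of $\lambda\in[0,1]$ for which $a_h+\lambda(b_h-a_h)$ lies in a window. For a constant coordinate this set is empty. If $d=b_h-a_h\ge1$, its measure is at most $\eta\lceil d\rceil/d<2\eta$. The interval $I=[0,1]$ therefore satisfies

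$$\sum_h|W_h\cap I|<|I|. \tag{10}$$

For a rational interval $I$ the left side can be computed exactly, because the indicator function of the windows has antiderivative $\eta\lfloor t\rfloor+\min(\eta,t-\lfloor t\rfloor)$.

If a closed interval satisfies (10), so does one of its closed halves. After polynomially many halvings, every coordinate varies by at most $1/2$ over $I$. Since $\eta\le1/4$, each $W_h\cap I$ is then empty or the intersection of $I$ with one open interval. By (10) these sets do not cover $I$. The least uncovered point is the left end of $I$ or the right end of one of the open intervals. We try these at most $2n+1$ candidates. $\square$

It remains to find a segment on which no coordinate moves only slightly. We obtain it by alternating Linear Programming with rounding.

**Proposition 2** *For arbitrary linear constraints and $\tau=1-1/(4n)$, a polynomial-time algorithm either reports correctly that $\mathsf{gfp}_0=\emptyset$, or returns a $\tau$-consistent box containing $\mathsf{gfp}_0$. In particular it computes a $\tau$-approximation.*

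**Proof.** Put $T=2n+1$. Let $y^0$ be the greatest point of $P$. For $t=1,\dots,2T$, let $y^t$ be the greatest point of

$$\{y\in P:\ y\le\lfloor y^{t-1}\rfloor\}.$$

These polytopes are closed under maximum. If one is non-empty, its greatest point is found by maximizing the sum of the coordinates. Each linear program has polynomial size, since only integer bounds within the initial ranges change.

By induction, every integer point of $P$ is at most $y^t$. If one of the programs is infeasible, we report $\mathsf{gfp}_0=\emptyset$. Otherwise $y^0\ge\dots\ge y^{2T}$, and we define

$$V_r=\{h:\ y^{T-r}_h-y^{T+r}_h\ge1\},\qquad 0\le r\le T.$$

These $2n+2$ subsets of $\{1,\dots,2n\}$ form a chain, so $V_r=V_{r+1}$ for some $r<T$. Let $a=y^{T+r}$ and $b=y^{T-r}$.

Take $h\notin V_r$, and suppose that $y^t_h$ is not an integer for $t=T-r$ or $t=T+r$. By construction,

$$y_h^{t-1}\ge\lceil y_h^t\rceil\qquad\text{and}\qquad y_h^{t+1}\le\lfloor y_h^t\rfloor .$$

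So coordinate $h$ drops by at least 1 between times $t-1$ and $t+1$. This puts $h$ in $V_{r+1}=V_r$, a contradiction. Thus $a_h$ and $b_h$ are integers that differ by less than 1, and they are equal.

Lemma 5 now gives a point $y\in[a,b]$ with $\lceil y_h\rceil-y_h\le1-\eta$ for all $h$. By convexity $y\in P$, so $\lceil y\rceil$ is $\tau$-consistent by Observation 1. It contains $\mathsf{gfp}_0$ because $\lceil y\rceil\ge a$. $\square$

### 4.2 Are Smaller Tolerances Tractable?

Propositions 1 and 2 leave a polynomial gap in the quantity $1-\tau$. Under a standard assumption from lattice cryptography, the algorithm has the right exponent.

A *Learning With Errors* (LWE) sample has a dimension $k$, a prime modulus $p$, a noise rate $\nu$ and a secret $z\in\mathbb Z_p^k$. It is a pair $(a,\ a\cdot z+e\bmod p)$. Here $a$ is uniform in $\mathbb Z_p^k$, and $e$ is the nearest integer to a centred normal variable with standard deviation $\nu p/\sqrt{2\pi}$. A *distinguisher* is a polynomial-time algorithm that, for every secret, tells independent LWE samples from uniform samples with error probability exponentially small in $k$.

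**Theorem 2** *(Regev, 2009, Theorem 1.1 and Lemma 4.2) Let $p$ be a prime bounded by a polynomial in $k$, and let $\nu\in(0,1)$ satisfy $\nu p>2\sqrt k$. A distinguisher for these parameters yields polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP in dimension $k$ within $\tilde O(k/\nu)$, in the worst case.*

Our reduction packs the secret into a single large integer. The idea of trading the dimension of LWE for a large modulus is due to Brakerski, Langlois, Peikert, Regev, and Stehlé (2013).

**Proposition 3** *Fix $\varepsilon\in(0,1)$ and let $C=\lceil3/\varepsilon\rceil$. Suppose that Decision Problem 1 with $\tau=1-n^{-1+\varepsilon}$ can be solved in polynomial time on star instances. Then LWE has a distinguisher for $\nu=k^{-C-1}$ and any prime $p\in[k^{C+2},2k^{C+2}]$. Consequently GapSVP and SIVP can be approximated within $\tilde O(k^{C+2})$ in quantum polynomial time.*

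**Proof.** Assume $k>4$. Put $K=k^C$ and $\sigma=1/(2K)$. Let $p_1,\dots,p_k$ be the first $k$ primes above $4kKp$; they are polynomially bounded in $k$. Draw $Kk^2$ samples $(a_j,b_j)$, with entries in $\{0,\dots,p-1\}$, and form the tests

$$\theta_j(s)=\Big(1+\sum_{i=1}^k\frac{\lceil p_ia_{j,i}/p\rceil}{p_i}\Big)s-\frac{b_j}p-\frac1{2K}.$$

Their slopes lie in $[1,k+1]$. Apply Lemma 1 with $M=\prod_ip_i$ and $F=2K(k+1)$. The instance has $n\le2Kk^2$ variables. Since $K^\varepsilon\ge k^3$, we have $n^{1-\varepsilon}\le2k^2K^{1-\varepsilon}\le K/2$, and so $\tau\le1-2/K$.

*LWE samples.* By the normal tail bound and a union bound, all errors satisfy $|e_j|\le p/(4K)$, except with probability $e^{-\Omega(k^2)}$. Represent the secret with $0\le z_i<p$, and take an integer $s$ with $s\equiv z_i\pmod{p_i}$ for all $i$. Modulo 1,

$$\theta_j(s)\equiv-\frac{e_j}p+\rho_j-\frac1{2K},\qquad\text{where}\quad 0\le\rho_j\le\sum_i\frac{z_i}{p_i}\le\frac1{4K}.$$

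This value lies in $[-3/(4K),0]$. So $s$ passes all the tests, and the instance is in the YES case.

*Uniform samples.* Fix $s$ and the vectors $a_j$. Modulo 1, the values $\theta_j(s)$ are independent, and each is uniform on $p$ equally spaced points. At least $p/(2K)-1\ge p/(4K)$ of these points lie in $(\sigma,1/K)$. The probability that no test catches $s$ is therefore at most

$$(1-1/(4K))^{Kk^2}\le e^{-k^2/4}.$$

Being caught is invariant under $s\mapsto s+M$, so only $FM=2^{O(k\log k)}$ points of $\frac1F\mathbb Z$ need to be considered. Except with probability $e^{-\Omega(k^2)}$, all are caught and the instance is in the NO case.

Running the assumed algorithm on the instance gives a distinguisher. Since $\nu p\ge k>2\sqrt k$, Theorem 2 applies. $\square$

## 5. Conclusion

The hardness of integer bound propagation does not depend on reacting to tiny violations. Unless P = NP, no polynomial-time method matches the pruning of propagators that ignore violations of up to $1-n^{-\gamma}$ units. A tolerance of $1-1/(4n)$, on the other hand, can be reached with $4n+3$ linear programs and one line search.

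We have not tried to optimize $\gamma$, and the value given by our proof is small. For tolerances between $1-n^{-\gamma}$ and $1-n^{-1+\varepsilon}$ our lower bound rests on LWE, and we do not know how far NP-hardness extends into this range. Our hard instances also use exponentially large coefficients. It would be interesting to know how large the coefficients must be for a given tolerance.
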